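# ADAM³ Can Converge Logarithmically Slowly on High-Dimensional Bilinear Games

Claude

*Autonomous unpublished manuscript*

## Abstract

ADAM³ combines an optimistic gradient step with coordinate-wise AMSGrad learning rates and geometrically decaying momentum. Its known $O(1/N)$ bound on the average squared gradient norm depends on the dimension and on an assumed bound for all iterates. We ask what remains when these two quantities are replaced by the initial distance $D$ to an equilibrium.

For every fixed choice of the parameters, every $N\ge2$ and every $D\ge C(\log N)^7$, we construct an $L$-smooth bilinear game on which each of the first $N$ iterates has squared gradient norm $\Omega(L^2D^2/\log N)$. The dimension grows with $N$. Gradients are exact, and no learning rate changes by more than a prescribed factor, which may be arbitrarily close to one.

We also prove a matching last-iterate bound for the AMSGrad variant on all smooth convex-concave games, assuming a small step size and bounded gradient coordinates along the run. In that setting, the worst-case number of iterations needed to reach gradient norm $\varepsilon LD$, over all dimensions and all $D$, is $\exp(\Theta(\varepsilon^{-2}))$. Without adaptivity, $O(\varepsilon^{-2})$ iterations suffice.

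## 1. Introduction

Coordinate-wise learning rates, as used by Adam [2] and AMSGrad [3], are a standard tool for training neural networks. In min-max games they are often combined with the optimistic step of Popov [4]. Barazandeh, Tarzanagh and Michailidis [1] analyzed one such combination, ADAM³. For smooth games with bounded gradients that satisfy the Minty condition, their bound is
$$
\frac1N\sum_{k=1}^N\mathbb E\|\nabla F(z_k)\|^2\le\frac{C_1}{N}+\frac{C_2\sigma^2}{m},\tag{1}
$$
where $\sigma^2/m$ is the mini-batch variance. The constant $C_1$ grows with the dimension and with the radius of a ball that is assumed to contain every iterate. The analysis of Optimistic AdaGrad [5] also assumes bounded iterates.

The non-adaptive optimistic method needs neither quantity. On $L$-smooth convex-concave games its last iterate has squared gradient norm $O(L^2D^2/N)$, where $D$ is the initial distance to an equilibrium [7, 8]. This rate is tight for that method [6].

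For adaptive methods, bounded domains have been avoided through quasi-Fejér arguments [9], in convex minimization [10], and by modifying the update [11]. Related negative results concern adaptive mirror descent against an adversary [12], the last iterate of optimistic multiplicative weights [13], and Adam without optimism [14]. We know of no earlier superpolynomial lower bound for optimistic AMSGrad on convex-concave games.

This paper shows that the $1/N$ term in (1) becomes at best $L^2D^2/\log N$ if the constant must be independent of the dimension and of $D$. This happens already for bilinear games without noise. For the AMSGrad variant on convex-concave games, under the assumptions of Section 4, this is the exact rate.

Sections 2 and 3 fix the problem and the algorithm. Section 4 states the results, and Section 5 describes the hard games. All proofs are in the Appendix.

## 2. Formulation of the Min-Max Problem

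We study the unconstrained game
$$
\min_\theta\max_\alpha F(\theta,\alpha).\tag{2}
$$
Write $z=(\theta,\alpha)\in\mathbb R^d$ and $V=(\nabla_\theta F,-\nabla_\alpha F)$. If $F$ is convex-concave, then $V$ is monotone:
$$\langle V(z)-V(z'),z-z'\rangle\ge0.$$
In particular, every zero of $V$ satisfies the Minty condition of [1]. The game is *bilinear* if $F=(\theta-\theta_*)^\top B(\alpha-\alpha_*)$.

**Definition 1 (Relative $\varepsilon$-FNE).** Suppose that $V$ is $L$-Lipschitz and vanishes at a point within distance $D$ of the starting point. A point $z$ is a relative $\varepsilon$-first-order Nash equilibrium if $\|V(z)\|\le\varepsilon LD$.

## 3. The ADAM³ Algorithm

The parameters are $\eta,G_0>0$, $\beta_{1,1},\beta_2,\beta_3\in[0,1)$ and $\kappa\in(0,1)$. As in [1, Theorem 1], $\beta_{1,k}=\beta_{1,1}\kappa^{k-1}$.

**Algorithm 1 (ADAM³ with exact gradients).** Set $x_0=m_0=v_0=d_0=0$ and $\tilde v_0=G_0^2\mathbf 1$. For $k\ge1$, with operations taken coordinate-wise,
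$$
\begin{aligned}
z_k&=x_{k-1}-\eta d_{k-1}, & g_k&=V(z_k),\\
m_k&=\beta_{1,k}m_{k-1}+(1-\beta_{1,k})g_k, & v_k&=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\\
\tilde v_k&=\beta_3\tilde v_{k-1}+(1-\beta_3)\max(\tilde v_{k-1},v_k), & h_k&=\tilde v_k^{1/2},\\
d_k&=m_k/h_k, & x_k&=x_{k-1}-\eta d_k.
\end{aligned}
$$

We use three observations.

**(1)** Each coordinate of $h_k$ is nondecreasing and at most $\max(G_0,|g_1|,\dots,|g_k|)$. A coordinate therefore keeps its initial learning rate until its gradient exceeds $G_0$ in modulus.

**(2)** We have $z_{k+1}=z_k-\eta(2d_k-d_{k-1})$. The choice $\beta_3=0$ gives optimistic AMSGrad.

**(3)** Replacing $V$ by $V(\eta\,\cdot)/G_0$ reduces the algorithm to $\eta=G_0=1$. The lemmas and proofs use this normalization.

## 4. Convergence Analysis

**Assumption 1.** $F$ is convex-concave, $V$ is $L$-Lipschitz, and $V(x_*)=0$ for some $\|x_*\|\le D$.

Here $D$ bounds only the initial distance.

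**Assumption 2.** For a fixed $G_\infty>G_0$, we have $\|g_k\|_\infty\le G_\infty$ for $1\le k\le N$.

In [1] this bound is imposed on the whole space but used only at the query points. We impose it only there, since a nonzero bilinear game has unbounded gradients.

**Assumption 3.** $\eta L\le G_0/4$.

The step-size condition of [1] implies Assumption 3. We need it only for upper bounds.

Throughout, $c,C>0$ depend only on $\eta L/G_0$, $G_\infty/G_0$, $\beta_{1,1}$, $\beta_2$, $\beta_3$ and $\kappa$. Put $H_k=\operatorname{diag}(h_k)$ and $u_k=H_k^{-1}g_k$. For $k\le0$, set $u_k=g_k=0$ and $H_k=H_0$.

**Lemma 1.** Under Assumptions 1–3 there are numbers $CD^2\ge\Phi_0\ge\dots\ge\Phi_N$ such that, for $1\le k\le N$,
$$
\Phi_{k-1}-\Phi_k\ge u_k^\top(H_k-H_{k-1})u_k+\tfrac14\|u_k-u_{k-1}\|^2,\tag{3}
$$
$$
c\|g_k\|^2\le\Phi_k\le\langle g_k,u_k\rangle+CD\|u_k-u_{k-1}\|+CD^2\kappa^k.\tag{4}
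$$

**Lemma 2.** Under the same assumptions there is a constant $\Gamma\ge1$, equal to $1$ if $\beta_2\beta_3=0$, such that
$$
\operatorname{tr}(H_K-H_{2s})\le\Gamma(\Phi_s-\Phi_K)+CD^2e^{-cs}\qquad(0\le2s\le K\le N).\tag{5}
$$
Moreover, $\sum_{k\in I}|u_{k,i}|\le|I|+C$ for every coordinate $i$ and every integer interval $I\subset[1,N]$.

The main result is the following lower bound.

**Theorem 1.** Fix $L>0$, $G_\infty>G_0$ and any parameters of Algorithm 1. For every $N\ge2$ and every $D\ge C\eta(\log N)^7$, there is a finite-dimensional bilinear game satisfying Assumptions 1 and 2 for which
$$
\min_{1\le k\le N}\|V(z_k)\|^2\ge c\,\frac{L^2D^2}{\log N}.
$$

**Theorem 2.** Under Assumptions 1–3, for $N\ge2$,
$$
\|V(z_N)\|^2\le C\,\frac{L^2D^2}{(\log N)^\gamma},\qquad\gamma=\log_2(1+1/\Gamma)>0.
$$
In particular, $\gamma=1$ if $\beta_2\beta_3=0$. In addition,
$$\sum_{k\le N}\|V(z_k)\|^2\le CL^2D^2\exp(CD^2/\eta^2).$$

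**Corollary 1.** Fix parameters satisfying Assumption 3. Let $N(\varepsilon)$ be the largest $N$ for which some game satisfying Assumptions 1 and 2, with any $d$ and $D$, has no relative $\varepsilon$-FNE among $z_1,\dots,z_N$. For small $\varepsilon$,
$$
\exp(c\varepsilon^{-2})\le N(\varepsilon)\le\exp(C\varepsilon^{-2/\gamma}).
$$
Thus $N(\varepsilon)=\exp(\Theta(\varepsilon^{-2}))$ when $\beta_2\beta_3=0$.

**Corollary 2.** Fix parameters satisfying Assumption 3. Let $C_1(D)$ be the smallest constant for which (1), with $\sigma=0$, holds under Assumptions 1 and 2 for all $N$ and all dimensions. For large $D/\eta$,
$$
G_0^2\exp\big(c(D/\eta)^{1/7}\big)\le C_1(D)\le G_0^2\exp\big(C(D/\eta)^2\big).
$$

The game in Theorem 1 depends on the parameters, and its dimension grows with $N$. The theorem therefore does not exclude bounds that are polynomial in $d$. When $\beta_2\beta_3>0$, we do not determine the exact power of $\log N$.

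## 5. The Hard Games

**(I) Choosing coordinates during the run.** A coordinate whose gradient has stayed below the threshold has not influenced any learning rate. We can therefore fix a linear operator first and choose the coordinate directions afterwards. This is a form of the resisting-oracle idea [15].

Let $A$ be a bounded skew-adjoint operator on a real Hilbert space, and let $Z_1$ be a starting vector. A *probe* is a vector $f_r$ with a weight $q_r>0$. We use finitely many probes and require
$$
\sum_rq_r\,f_r\otimes f_r\preceq I.\tag{6}
$$
Probe $r$ reads $\xi_r(k)=\langle f_r,g_k\rangle$. From this scalar sequence it computes $h_r(k)$ as in Algorithm 1, with $G_0=1$. Put $\sigma_r(k)=1-1/h_r(k)$. With $d_0=0$ and $m_k$ as before, the *probe run* is
$$
g_k=AZ_k,\quad Q_k=I-\sum_rq_r\sigma_r(k)f_r\otimes f_r,\quad d_k=Q_km_k,\quad Z_{k+1}=Z_k-2d_k+d_{k-1}.\tag{7}
$$

**Lemma 3.** Suppose that every $q_r$ is an integer multiple of $q_*>0$. For each $N$ there is a finite-dimensional, $\|A\|$-smooth bilinear game with an equilibrium of squared norm $2\|Z_1\|^2/q_*$, on which Algorithm 1 satisfies
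$$
\|V(z_k)\|^2=2\|AZ_k\|^2/q_*,\qquad\|V(z_k)\|_\infty\le\max\big(1,\max_r|\xi_r(k)|\big)\qquad(k\le N).
$$

**(II) Moving the gradient to lower frequencies.** We take $A$ to be multiplication by $\mathrm i\omega$. Optimism damps a component of frequency $\omega$ in about $\omega^{-2}$ iterations. The probes will move the gradient to a lower frequency before this happens.

Each probe is designed to read a prescribed pulse. Take a small $\Delta>0$, a ratio $\Lambda\ge8$, and positive rates $\delta$, $p=\Lambda\delta$ and $b=\Lambda^2\delta\le a$. Define
$$
\psi(t)=\begin{cases}2e^{at}-\alpha_1e^{bt}-\alpha_2e^{\delta t},&t\le0,\\(1+\Delta)e^{-pt},&t\ge0.\end{cases}\tag{8}
$$
We require $\psi$ to be continuous and to have integral zero. These conditions read
$$
\alpha_1+\alpha_2=1-\Delta,\qquad \alpha_1\Lambda^{-2}+\alpha_2=(1+\Delta)/\Lambda+2\delta/a,
$$
and they give $0<\alpha_2\le2/\Lambda$.

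With the convention $\hat\psi(\omega)=\int\psi(t)e^{\mathrm i\omega t}dt$, put
$$
\hat\psi=\frac2{a+\mathrm i\omega}-\frac{\alpha_1}{b+\mathrm i\omega}-\frac{\alpha_2}{\delta+\mathrm i\omega}+\frac{1+\Delta}{p-\mathrm i\omega},\qquad\Psi=\frac{\hat\psi}{\mathrm i\omega}.\tag{9}
$$
A term-by-term calculation gives
$$
\operatorname{Re}\frac{\overline\Psi}{p-\mathrm i\omega}=\alpha_1\Pi_{b,p}+\alpha_2\Pi_{\delta,p}-2\Pi_{a,p},\qquad
\Pi_{x,y}=\frac{x+y}{(x^2+\omega^2)(y^2+\omega^2)}.\tag{10}
$$
Note that $\int\omega^2\Pi_{x,y}\,d\omega=\pi$ for all $x,y>0$.

The Appendix shows that a probe changes the spectral density of the iterate by approximately a positive multiple of (10). Two units of squared gradient norm at frequency $a$ thus become one unit at frequency $b$. There is enough time to take $b$ nearly as small as $a^2$. Each halving of the squared gradient norm then squares its lifetime, which produces the rate $1/\log N$.

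## Appendix

### A. The upper bounds

**Proof of Lemma 1.** We use a variable-metric version of the potential in [7, Lemma 3.1]. Put $p_k=V(x_k)$, $\epsilon_k=d_k-u_k$, and
$$
b_k=\|p_k-g_k\|^2,\qquad a_k=\|u_k-H_{k-1}^{-1}p_{k-1}\|_{H_{k-1}}^2,\qquad E_k=\|p_k\|_{H_k^{-1}}^2+b_k.
$$
Expanding the squares gives
$$
\|p_k\|^2_{H_k^{-1}}=\|p_{k-1}\|^2_{H_{k-1}^{-1}}-u_k^\top(H_k-H_{k-1})u_k-a_k+\|p_k-g_k\|^2_{H_k^{-1}}+2\langle p_k-p_{k-1},u_k\rangle.
$$
Monotonicity gives $\langle p_k-p_{k-1},d_k\rangle\le0$, so the last term is at most $2L\|d_k\|\|\epsilon_k\|$. We also have
$$
\|u_k-u_{k-1}\|^2\le2a_k+2b_{k-1},\qquad b_k\le2L^2\|u_k-u_{k-1}\|^2+2L^2\|\epsilon_k-\epsilon_{k-1}\|^2.
$$
Since $L\le1/4$ and $\|\epsilon_k\|\le C\kappa^k\max_{l\le k}\|g_l\|$, it follows that
$$
E_k\le E_{k-1}-u_k^\top(H_k-H_{k-1})u_k-\tfrac14\|u_k-u_{k-1}\|^2+C\kappa^k\max_{l\le k}\|g_l\|^2.
$$

Now $\|g_l\|^2\le CE_l$ and $\|g_k\|\le\|p_{k-1}\|+L\|d_{k-1}\|$. The maximum above is therefore at most $C\max_{l<k}E_l$. Hence $E_k\le E_0\prod_l(1+C\kappa^l)\le CD^2$ and $\|\epsilon_k\|\le CD\kappa^k$.

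Taking $\Phi_k=E_k+C'D^2\kappa^k$ with $C'$ large proves (3). The bound $E_k\le\langle g_k,u_k\rangle+CD\sqrt{b_k}$ gives (4). ∎

**Proof of Lemma 2.** Work in one coordinate. If $h_k>h_{k-1}$, then $v_k\ge h_k^2$. When $\beta_2=0$, this gives $|u_k|\ge1$. When $\beta_3=0$, we also have $v_k>\tilde v_{k-1}\ge v_{k-1}$, so $g_k^2\ge v_k$ and again $|u_k|\ge1$. In both cases (3) proves (5) with $\Gamma=1$.

In general, $v_k\ge h_k^2$ implies $\sum_{l\le k}(1-\beta_2)\beta_2^{k-l}u_l^2\ge1$. If also $|u_k|<1/2$, then
$$
\tfrac14\le\sum_{l\le k}(1-\beta_2)\beta_2^{k-l}(u_l-u_k)^2\le C\sum_{l\le k}\beta_2^{(k-l)/2}(u_l-u_{l-1})^2.
$$
Since $h_k\le C$, we obtain in all cases
$$
h_k-h_{k-1}\le4u_k^2(h_k-h_{k-1})+C\sum_{l\le k}\beta_2^{(k-l)/2}(u_l-u_{l-1})^2.
$$
Sum over the coordinates and over $2s<k\le K$, and apply (3). The terms with $l\le s$ contribute at most $CD^2e^{-cs}$. This proves (5).

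Finally, the updates imply
$$
g_k^2\le\tilde v_k+\frac{\beta_3}{1-\beta_3}(\tilde v_k-\tilde v_{k-1})+\frac{\beta_2}{1-\beta_2}(v_k-v_{k-1}).
$$
Divide by $\tilde v_k$ and sum by parts. The sequence $1/\tilde v_k$ is monotone and all sequences are bounded, so $\sum_{k\in I}u_k^2\le|I|+C$. Now use $2|u|\le1+u^2$. ∎

**Proof of Theorem 2.** There are three steps.

**Step 1** bounds averages over windows of length $T\ge2$. From $g_k-g_{k-1}=H_{k-1}(u_k-u_{k-1})+(H_k-H_{k-1})u_k$ and (3),
$$
\|g_k-g_{k-1}\|^2+\|u_k-u_{k-1}\|^2\le C(\Phi_{k-1}-\Phi_k).\tag{11}
$$
Also, (5) with $s=0$ gives $\operatorname{tr}(H_N-I)\le CD^2$.

Let $\mathcal G_k$ and $\mathcal U_k$ be the sums of $g_l$ and $u_l$ over $k-T<l\le k$. Put $J_k=\langle\mathcal G_k,\mathcal U_k\rangle$, $\tilde g_k=g_k-g_{k-T}$ and $\tilde u_k=u_k-u_{k-T}$. Then $J_0=0$ and
$$
J_k-J_{k-1}=2\langle\tilde g_k,\mathcal U_k\rangle-\langle\tilde g_k,\tilde u_k\rangle-\sum_{k-T<l\le k}\Big[u_l^\top(H_k-H_l)u_k+u_l^\top(H_l-H_{k-T})u_{k-T}\Big].
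$$
We sum each of the three terms over $k\le K$.

*First term.* Set $z_l=x_*$ for $l\le0$, and write $\mathcal U_k=z_{k-T}-z_k+\zeta_k$. Using $x_k=z_k-(d_k-d_{k-1})$, (11) and $\|\epsilon_k\|\le CD\kappa^k$, we get $\sum\|\zeta_k\|^2\le CTD^2$. By (11), $\sum\|\tilde g_k\|^2\le CT^2D^2$. Monotonicity and Cauchy–Schwarz bound the sum by $CT^{3/2}D^2$.

*Second term.* Since $\tilde g_k=H_k\tilde u_k+(H_k-H_{k-T})u_{k-T}$, this term is at most $C\operatorname{tr}(H_k-H_{k-T})$. Its sum is at most $CTD^2$.

*Third term.* Each pair $t<t'\le t+T$ occurs at most twice. In one coordinate, the increment $h_l-h_{l-1}$ therefore has coefficient at most
$$
2\sum_{t<l\le t'\le\min(t+T,K)}|u_t||u_{t'}|\le\min(T^2+CT,\ ClT).
$$
Here we applied the interval bound of Lemma 2 first in $t'$ and then in $t$.

Using the second bound for $l\le2s$ and the first for $l>2s$, we conclude that
$$
J_K/T^2\le\operatorname{tr}(H_K-H_{2s})+CD^2\big(s/T+T^{-1/2}\big)\qquad(K\ge2s).\tag{12}
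$$

**Step 2** derives the rate. For $s\ge10$, take $T=s\lceil\log s\rceil^2$ and $s'=s^2\lceil\log s\rceil^8$, and suppose that $s'\le N$. By pigeonhole, some $K\in(s'/2,s']$ has $\Phi_{K-T}-\Phi_K\le CD^2T/s'$.

By (11), both $g_l$ and $u_l$ vary by at most $CDT/\sqrt{s'}$ on this window. Thus (4) gives $\Phi_K\le J_K/T^2+CD^2/\log^2s$. Combining this with (12) and (5) yields
$$
\Phi_{s'}\le\frac{\Gamma}{1+\Gamma}\Phi_s+\frac{CD^2}{\log^2s}.
$$
Iterate $s\mapsto s'$ from $s_0=10$. Then $\log s_n\asymp2^n$. Since $\Gamma/(1+\Gamma)=2^{-\gamma}\ge1/2$, we get $\Phi_{s_n}\le CD^22^{-\gamma n}$. Monotonicity of $\Phi$ and (4) prove the first claim.

**Step 3** is the usual quasi-Fejér argument [9]. Put $R_k=\|x_k-x_*\|_{H_k}^2$. Then
$$
R_k=\|x_{k-1}-x_*\|_{H_k}^2-\|d_k\|_{H_k}^2-2\langle m_k,x_k-x_*\rangle.
$$
Use $\langle g_k,z_k-x_*\rangle\ge0$, $\|x_k-x_*\|\le CkD$ and Young's inequality to obtain
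$$
R_k+c\|g_k\|^2\le\big(1+\operatorname{tr}(H_k-H_{k-1})\big)R_{k-1}+C\|u_k-u_{k-1}\|^2+Ck\kappa^kD^2.
$$
The traces and the last two terms have sums at most $CD^2$. The discrete Gronwall inequality gives the second claim. ∎

### B. From probes to a bilinear game

**Proof of Lemma 3.** Split each probe into copies of weight $q_*$. Replace $Z_k$ by $Z_k/\sqrt{q_*}$ and $f_r$ by $\sqrt{q_*}f_r$. The readings are unchanged, and all weights become $1$.

Compress $A$ to the finite-dimensional span of the probes and of $Z_k,g_k$ for $k\le N$. This preserves the run and skew-adjointness, and it does not increase $\|A\|$.

By (6), the Gram matrix $\mathsf G$ of the probes satisfies $\mathsf G\preceq I$. Append the columns of $(I-\mathsf G)^{1/2}$ to the probes, in new dimensions on which $A=0$. The resulting vectors are orthonormal (this is Naimark's dilation), and we take them as coordinate vectors.

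Embed their orthogonal complement by $u\mapsto M^{-1/2}(u,\dots,u)$, again extending $A$ by zero. For large $M$, every remaining coordinate of every $g_k$, $k\le N$, has modulus at most $1$.

Run Algorithm 1 on the operator $z\mapsto A(z+Z_1)$. By induction on $k$, only the probe coordinates change their learning rates, and the projection of $z_k+Z_1$ onto the original space follows (7). The added components lie in $\ker A$ and do not affect the gradients.

Finally, take $F(\theta,\alpha)=(\theta+Z_1)^\top A(\alpha+Z_1)$. Then $V=(A(\alpha+Z_1),A(\theta+Z_1))$. The two players have equal iterates, and each follows the run just described. ∎

### C. The lower bound

We first record elementary facts about smooth functions of $\omega\in[-\omega_0,\omega_0]$, which may be vector-valued.

**Remark 1.** For $W\ge1$, define
$$
[u]_W=\sum_{m\ge0}\frac{|u^{(m)}|}{(m!)^2W^m},\qquad[u]_W'=[u]_W-|u|,\qquad\|u\|_W=\sup_\omega[u]_W,\qquad\chi_W(t)=e^{2\sqrt{|t|/W}}.
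$$

(a) The pointwise quantity $[\,\cdot\,]_W$ is submultiplicative and nonincreasing in $W$. For $U\le W$, we have $[u]'_W\le(U/W)[u]_U$. If $[u]_W\le1/2$ at a point, power series give $[(1-u)^{-1}]_W\le2$ and $[\sqrt{1-u}]_W\le2$ there.

(b) We have $[e^{\mathrm i\omega t}]_W\le\chi_W(t)$ and $\chi_W(t+t')\le\chi_W(t)\chi_W(t')$.

(c) If $u$ is holomorphic and bounded by $M$ on a disc of radius $\varrho$, Cauchy's estimates give $[u]_W\le Me^{1/(\varrho W)}$ at the center.

(d) If $u$ is compactly supported in an interval of length $\varrho$, then
$$
\Big|\int ue^{-\mathrm i\omega t}d\omega\Big|\le C\varrho\|u\|_W(1+y)e^{-2y},\qquad y=\sqrt{|t|/W}.
$$
To see this, integrate by parts $\lfloor y\rfloor$ times and use Stirling's formula.

We also fix a standard even Gevrey cutoff $\vartheta$. It takes values in $[0,1]$, equals $1$ on $[-1/2,1/2]$, is supported in $(-1,1)$, and satisfies $|\vartheta^{(m)}|\le C^{m+1}(m!)^2$.

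**Proof of Theorem 1.** Step 1 sets up the model. Steps 2–5 add one probe and compute its effect. Step 6 arranges the probes in rounds, and Step 7 concludes.

Rounds are indexed by $n\ge n_0$. Until Step 7, constants do not depend on $n_0$, and we take $n_0$ sufficiently large.

#### Step 1: the model and its parameters

In round $n$, put
$$
P=2^n,\qquad\Delta=P^{-4},\qquad q=P^{-13},\qquad a=a_n,\qquad\Omega=a/\Delta^2,
$$
where $a_{n_0}=\exp(-2^{n_0})$ and $a_{n+1}=P^{400}a_n^2$. Then $e^{-P}\le a\le e^{-P/2}$. We call $[-\Omega,\Omega]$ the *band*. Let $\omega_0$ be twice the first value of $\Omega$.

The Hilbert space consists of the square-integrable functions $w:[-\omega_0,\omega_0]\to\ell^2(\mathbb C)$ with $w(-\omega)=\overline{w(\omega)}$. Its real inner product is $\frac1{2\pi}\int f^*w\,d\omega$. Let $A$ be multiplication by $\mathrm i\omega$, so that $\|A\|\le\omega_0\le L$. Write $\mathbf e_0,\mathbf e_1,\dots$ for the standard basis of $\ell^2$.

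In (7) we have $d_k=g_k-y_k$, where
$$
y_k=\sum_rq_r\sigma_r(k)\xi_r(k)f_r+y_k^{\rm mom},\qquad y_k^{\rm mom}=Q_k(g_k-m_k).\tag{13}
$$
Put
$$
\lambda_\pm=\tfrac12-\mathrm i\omega\pm\tfrac12\sqrt{1-4\omega^2},\qquad c_\pm=\pm\frac{2\lambda_\pm-1}{\lambda_+-\lambda_-}.
$$
Solving the two-step recursion gives $Z_k=Z_k^++Z_k^-$, with
$$
Z_1^\pm=\pm\frac{\lambda_\pm Z_1}{\lambda_+-\lambda_-},\qquad Z_{k+1}^\pm=\lambda_\pm Z_k^\pm+c_\pm y_k.
$$
In terms of $w_k^\pm=e^{\mathrm i\omega k}Z_k^\pm$ and $\mu_\pm=e^{\mathrm i\omega}\lambda_\pm$, this becomes
$$
w_{k+1}^\pm=\mu_\pm w_k^\pm+c_\pm e^{\mathrm i\omega(k+1)}y_k.\tag{14}
$$

Near zero, $c_\pm=1+O(\omega)$, $\mu_-=O(\omega)$, and $\mu_+=e^\nu$ with $\nu=-\omega^2/2+O(\omega^3)$. In particular, $\operatorname{Re}\nu\le(\operatorname{Im}\omega)^2$ for small complex $\omega$. Apply Remark 1(c), with radius $c/\sqrt{t+1}$ for $\mu_+^t$ and a fixed radius for $\mu_-^t$. This gives
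$$
\|\mu_+^t\|_W\le Ce^{C\sqrt t/W},\qquad\|\mu_-^t\|_W\le C2^{-t}\qquad(t\ge0).\tag{15}
$$

Round $n$ will use fewer than $P^{17}$ probes, each of weight $q$, labelled consecutively from $P^{17}$. Probe $j$ has a pulse (8) with the round's $a$ and $\Delta$, and with lowest rate $\delta_j$. The schedule, fixed in Step 6, has two properties:

- $\delta_j\ge\Delta^2a_{n+1}$ and $p\le\Delta a$;
- from one probe to the next, $\delta_j$ is divided by a number in $[1,2]$.

Define
$$
U_j=P/\delta_j,\qquad W_j=j/\delta_j,\qquad\ell_j=\lceil j^{17}/\delta_j\rceil.
$$
Probe $j$ is assigned the time *slot* $[s_j,s_j+2\ell_j)$, with center $t_j=s_j+\ell_j$. Slots are consecutive, and the first has $s_j=j^{12}$. Direct substitution gives
$$
e^{P/2}\le\delta_j^{-1}\le e^{3P},\qquad\Omega\le\ell_j\Omega^2\le P^{-80},\qquad j^{12}\le s_j\le t_j\le5j^{17}W_j\le W_j^2.\tag{16}
$$
The preceding slot, if there is one, has length at least $c\ell_j$.

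#### Step 2: the induction hypothesis and the new probe

Fix $j$, and drop it from $s,\ell,\delta,U$. Write
$$
\langle\omega\rangle=\langle\omega\rangle_\delta=(\omega^2+\delta^2)^{1/2},\qquad w=w_s^+,\qquad S=|w|^2,\qquad\underline S=S-2[S]'_{W_j}.
$$
Assume that the earlier probes have been constructed as below, and that:

**(I1)** $\|w_k^\pm\|_{W_j}\le e^{j^2}$ for all $k\le s$.

**(I2)** On the band, $S\le j\langle\omega\rangle^{-3}$ and $\underline S\ge\frac1{16}P^{-3}\langle\omega\rangle^{-3}$.

We will add probe $j$ without changing $Z_1,\dots,Z_s$. We will then recover (I1) and the upper bound in (I2) for the next probe, and prove that on the band
$$
\underline S^{\rm new}\ge\underline S+2q\Delta\big(\alpha_1\Pi_{b,p}-2\Pi_{a,p}-C\Delta\langle\omega\rangle^{-3}\big).\tag{17}
$$

*Three auxiliary estimates.* Let
$$\Sigma=\{\omega\in\mathbb C:\ |\operatorname{Re}\omega|\le2\Omega,\ |\operatorname{Im}\omega|\le(|\operatorname{Re}\omega|+\delta)/4\}.$$
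On $\Sigma$, formula (9) gives $|\hat\psi|\le C/(|\omega|+\delta)$. Since $\hat\psi(0)=0$, the function $\Psi$ is holomorphic there. Continuity of $\psi$ cancels the $1/\omega$ term of $\hat\psi$ at infinity. Hence, on the band,
$$
[\Psi]_U\le C\langle\omega\rangle^{-2},\qquad|\Psi|\le Ca\langle\omega\rangle^{-3}.\tag{18}
$$

Next, put $\vartheta_\Omega=\vartheta(\cdot/\Omega)$. If $u$ is holomorphic and bounded by $M$ on $\Sigma$, then the inverse transform $\zeta$ of $\vartheta_\Omega u$, or of $\vartheta_\Omega^2u$, satisfies
$$
\sum_{t\in\mathbb Z}\chi_U(t)|\zeta(t)|\le CMP.\tag{19}
$$
Indeed, telescope the cutoff into $O(P)$ dyadic pieces, supported where $\langle\omega\rangle\asymp\varrho$ with $\delta\le\varrho\le\Omega$. Each piece times $u$ has $\|\cdot\|_{C/\varrho}\le CM$. By Remark 1(d), each contributes at most $CM$.

Finally, for $0\le t\le2\ell$,
$$
\mu_+^t=\sum_{m\ge0}\frac{(2\ell\nu)^m}{m!}\Big(\frac t{2\ell}\Big)^m.\tag{20}
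$$
By (16), both $|2\ell\nu|$ on $\Sigma$ and $[2\ell\nu]_U$ on the band are at most $CP^{-80}$.

*The probe.* Put $\Theta=P^4/\langle\omega\rangle$ and
$$
\varphi_j=\vartheta_\Omega\Big(\overline\Psi\,\frac wS+\mathbf e_j\sqrt{\Theta-|\Psi|^2/S}\Big),\qquad f_j=e^{-\mathrm i\omega t_j}\varphi_j.
$$
By (I2) and Remark 1(a), $[1/S]_{W_j}\le2/S$ on the band. Therefore $[|\Psi|^2/(S\Theta)]_{W_j}\le C/P$, and the square root is well defined and smooth. The vector $w$ has no $\mathbf e_j$ component. Thus
$$
\varphi_j^*w=\vartheta_\Omega\Psi,\qquad|\varphi_j|^2=\vartheta_\Omega^2\Theta,\qquad\|f_j\|^2\le CP^5,\qquad\|\varphi_j\|_{W_j}\le Ce^{j^2}.\tag{21}
$$

The effect of probe $r'$ on the reading of probe $r$, after a lag $t\ge1$, is given by the kernel
$$
K_{rr'}(t)=q_{r'}\big\langle f_r,A(c_+\lambda_+^{t-1}+c_-\lambda_-^{t-1})f_{r'}\big\rangle.
$$
By (21), $K_{jj}$ does not depend on $w$. Since $|\omega\Theta|\le CP^4$ on $\Sigma$, (19) and (20) bound its $\lambda_+$ part. Its $\lambda_-$ part is at most $CqP^42^{-t}$. Hence
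$$
\sum_{1\le t\le2\ell}\chi_U(t)|K_{jj}(t)|\le CqP^5=C\Delta^2.\tag{22}
$$

#### Step 3: probes have little effect outside their slots

Let $r\le j$ be a label and let $W\ge(r+\frac12)/\delta_r$. Suppose that the functions $u_x$, $x\in\mathbb Z$, are compactly supported in $(-\omega_0,\omega_0)$ and satisfy $\|u_x\|_{W_r}\le Be^{C\sqrt{|x|}/W_r}$. Remark 1(d) gives
$$
I_x:=\chi_W(x)\Big|\int u_xe^{-\mathrm i\omega x}d\omega\Big|\le CBr\exp\Big(-\frac{\sqrt{|x|/W_r}}{4r}\Big).
$$
Since $\ell_r/W_r\ge r^{16}$, it follows that
$$
\sum_xI_x\le Be^r,\qquad\sum_{|x|\ge\ell_r/2}I_x\le Be^{-2r^6}.\tag{23}
$$

*The past.* For $k<s$ we have $|k-t_j|\ge\ell$. By (I1), (21) and (23), $|\xi_j(k)|\le e^{-j^6}$. Thus $\sigma_j(k)=0$, and the past is unchanged.

*Condition (6).* The same estimate gives $|\langle f_r,f_{r'}\rangle|\le e^{-\max(r,r')^6}$ for $r\ne r'$. Each diagonal entry $q_r\|f_r\|^2$ is at most $C2^{-8n_0}$. The weighted Gram matrix therefore has absolute row sums below $1$, which proves (6). In particular, $0\preceq Q_k\preceq I$.

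*Momentum.* The initial vector chosen in Step 6 has $\|g_1\|\le1$, so $\|g_k\|\le(1+3\omega_0)^k$. By (16) and (21), $\|f_r\|_{W_j}\le e^{j^9}$ for $r\le j$. Therefore $M_k=\max_{l\le k}\|g_l\|_{W_j}$ satisfies
$$M_{k+1}\le(1+6\omega_0)M_k+e^{j^{10}}(1+3\omega_0)^k.$$
Since $g_k-m_k=\beta_{1,k}(g_k-m_{k-1})$, we get $\|y_k^{\rm mom}\|_{W_j}\le Cke^{j^{10}}\kappa^k(1+6\omega_0)^k$. As $s\ge j^{12}$,
$$
\sum_{k\ge s}\|e^{\mathrm i\omega k}y_k^{\rm mom}\|_{W_j}\le e^{-j^{11}}.\tag{24}
$$

*Earlier probes.* For $k$ in the slot and $r\le j$, equations (13) and (14) give
$$
\xi_r(k)=\xi_r^{\rm free}(k)+\sum_{r'\le j}\ \sum_{s\le l<k}K_{rr'}(k-l)\sigma_{r'}(l)\xi_{r'}(l).\tag{25}
$$
Here $\xi_r^{\rm free}$ collects the contributions of $w_s^\pm$ and of momentum. Set $\widetilde W=(j+\frac12)/\delta$ and
$$X_r=\sum_{k\text{ in the slot}}\chi_{\widetilde W}(k-t_r)|\xi_r(k)|.$$
By (15), (23) and (24), the free term contributes at most $e^{3j^2}$ to $X_r$.

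The kernel $K_{rr'}(t)$ is an integral of the form in (23), with label $\bar r=\max(r,r')$, with $B=Ce^{2\bar r^2}$, and with $x=t+t_{r'}-t_r$. To check the hypothesis, use (15) and $t\le|x|+W_{\bar r}^2$.

If $r'>r$, then $x\ge\ell_{r'}$, so the second bound in (23) applies. If $r'=r$, use (22) for $t\le2\ell_r$ and the second bound in (23) for larger $t$. Since $0\le\sigma_{r'}\le1$, Remark 1(b) yields
$$
X_r\le e^{3j^2}+\tfrac14X_r+\sum_{r'<r}e^{3r^2}X_{r'}+\sum_{r'>r}e^{-r'^6}X_{r'}.
$$
Consequently, $Y=\max_rX_re^{-r^4}$ satisfies $Y\le e^{3j^2}+Y/2$. This gives $X_r\le e^{2j^4}$.

Now put $W^+=(j+1)/\delta$, which is at most the next probe's $W$. For $r<j$ we have $k-t_r\ge c\ell$ throughout the slot. There $\chi_{W^+}/\chi_{\widetilde W}\le e^{-cj^7}$, and so
$$
\sum_{k\text{ in the slot}}\chi_{W^+}(k-t_r)|\xi_r(k)|\le e^{-j^6}\qquad(r<j).\tag{26}
$$

#### Step 4: the new probe reads the pulse

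Use the local time $t=k-t_j\in[-\ell,\ell)$. Write $\xi$ for the new reading, extended by zero outside the slot. Write $\sigma$ for $\sigma_j$, extended by its endpoint values. Let $K$ be $K_{jj}$ restricted to $[1,2\ell]$.

By (21) and (25), on the slot,
$$
\xi=\tilde\psi+K*(\sigma\xi)+\mathrm{err},\qquad\tilde\psi(t)=\frac1{2\pi}\int\vartheta_\Omega\hat\psi\,\mu_+^{t+\ell}e^{-\mathrm i\omega t}d\omega.
$$
The error satisfies $\sum\chi_{W^+}|\mathrm{err}|\le e^{-j^5}$. For the earlier probes and for momentum, this follows from (23), (24) and (26). For $w_s^-$, use the second bound in (23) when $t\le-\ell/2$. When $t>-\ell/2$, use the factor $2^{-\ell/2}$ from (15).

Let $\xi^0$ solve the same linear equation on the slot, with the actual $\sigma$ but without the error. Extend $\xi^0$ and $\tilde\psi$ by zero. By (22),
$$
\sum_t\chi_{W^+}(t)|\xi(t)-\xi^0(t)|\le2e^{-j^5}.\tag{27}
$$

To estimate $\xi^0$, define
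$$
\|\zeta\|_*=\sum_{t\in\mathbb Z}\chi_U(t)\big(|\zeta(t+1)-\zeta(t)|+\delta|\zeta(t)|\big).
$$
This norm has four properties.

- It dominates $\sup\chi_U|\zeta|$.
- Multiplication by a sequence has operator norm at most its supremum norm plus its total variation.
- Convolution with $K$ has operator norm at most $\sum\chi_U|K|$.
- The transform $\hat\zeta=\sum\zeta(t)e^{\mathrm i\omega t}$ satisfies $[\hat\zeta]_U\le C\|\zeta\|_*/\langle\omega\rangle$ on the band. For $|\omega|\ge\delta$, this follows by summation by parts.

From (8), $\|\psi\|_*\le C$. Since $\int\chi_U|d\psi'|\le Ca$, we also have
$$\|\psi(\cdot-x)-\psi\|_*\le Ca|x|\chi_U(x)\qquad(x\in\mathbb R).$$
The cutoff $\vartheta_\Omega$ averages these translates against a kernel of integral one that is bounded by $C\Omega e^{-c\sqrt{\Omega|x|}}$. It therefore changes $\psi$ by at most $Ca/\Omega=C\Delta^2$ in this norm.

By (19) and (20), the factor $\mu_+^{t+\ell}$ causes a further change of at most $CP^{-79}$ on the slot. Truncating $\psi$ to the slot costs at most $Ce^{-\delta\ell/2}$. Hence $\|\tilde\psi-\psi\|_*\le C\Delta^2$. Since $\sigma$ is monotone, (22) and (27) now give
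$$
\|\xi^0-\psi\|_*\le C\Delta^2,\qquad\sup|\xi-\psi|\le C\Delta^2.\tag{28}
$$

We can now locate the change in the learning rate.

- For $t\le0$, we have $-(1-\Delta)\le\psi(t)\le(1+\Delta)e^{at}$. Thus $\sigma(t)=0$ for $t\le-3\Delta/a$.
- Everywhere $|\xi|\le1+\Delta+C\Delta^2$. Thus $\sigma\le\Delta+C\Delta^2$.
- For $0\le t\le\Delta/a$, we have $\xi\ge1+\Delta-C\Delta^2$, because $p\le\Delta a$. This interval is exponentially long in $P$. Apply the recursion for $v$ on its first half and the recursion for $\tilde v$ on its second half. This shows that $\sigma_*:=\sigma(\lfloor\Delta/a\rfloor)\ge\Delta-C\Delta^2$.

We may therefore write $\sigma=\sigma_*\mathbf 1_{t\ge0}+\sigma'+\sigma''$. Here $\sigma'=(\sigma-\sigma_*)_+$ is monotone and $O(\Delta^2)$. The remainder $\sigma''$ is $O(\Delta)$ and is supported on $|t|\le3\Delta/a$. For $\zeta=\sigma\xi^0$, estimate (28) gives, on the band,
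$$
\|\zeta\|_*\le C\Delta,\qquad\Big|\hat\zeta-\frac\Delta{p-\mathrm i\omega}\Big|\le C\Delta^2\Big(\frac1{\langle\omega\rangle}+\frac1a\Big).\tag{29}
$$

#### Step 5: the effect on the spectrum

For $s\le k\le s+2\ell$, equation (14) gives
$$
w_k^\pm=\mu_\pm^{k-s}w_s^\pm+qR_k^\pm\varphi_j+\mathrm{rem}_k^\pm,\qquad
R_k^\pm=c_\pm e^{\mathrm i\omega}\sum_{-\ell\le t<k-t_j}\mu_\pm^{k-t_j-1-t}e^{\mathrm i\omega t}\zeta(t).\tag{30}
$$
By (24), (26) and (27), $\|\mathrm{rem}_k^\pm\|_{W^+}\le e^{-j^4}$. Also $\|R_k^\pm\|_{W^+}\le C/\delta\le Ce^{3P}$. Hence $\|w_k^\pm\|_{W^+}\le e^{(j+1)^2}$, which proves (I1) for the next probe.

Put $R=R^+_{s+2\ell}$. By (20) and the properties of $\|\cdot\|_*$, on the band,
$$
[R_k^+]_U\le C\Delta/\langle\omega\rangle,\qquad|R-\hat\zeta|\le CP^{-80}\Delta/\langle\omega\rangle.\tag{31}
$$
Square (30) at $k=s+2\ell$ and use (21). This gives
$$
S^{\rm new}=S+\mathcal I+\mathcal J,\qquad\mathcal I=2q\vartheta_\Omega\operatorname{Re}\big(\overline{\mu_+^{2\ell}\Psi}\,R\big).
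$$
The term $\mathcal J$ consists of $(|\mu_+|^{4\ell}-1)S$, of $q^2\vartheta_\Omega^2\Theta|R|^2$, and of the products involving the remainder. By (I2), (16) and (31),
$$[\mathcal J]_{W^+}\le Cq\Delta^2\langle\omega\rangle^{-3}.$$

By (18) and (31), $[\mathcal I]_U\le Cq\Delta\langle\omega\rangle^{-3}$. Since $U/W^+\le\Delta$, Remark 1(a) gives $[\mathcal I]'_{W^+}\le Cq\Delta^2\langle\omega\rangle^{-3}$. Finally, (18), (29) and (31) yield
$$
\mathcal I=2q\Delta\operatorname{Re}\frac{\overline\Psi}{p-\mathrm i\omega}+O\big(q\Delta^2\langle\omega\rangle^{-3}\big).
$$
The second bound in (18) handles both the term $1/a$ in (29) and the region where $\vartheta_\Omega\ne1$. Identity (10) now proves (17). The same estimates give $S^{\rm new}\le(j+1)\langle\omega\rangle^{-3}$.

#### Step 6: the rounds

Put $p_0=16\Delta a$. We claim that round $n$ starts with $\delta=(16\Delta)^2a$ and, on its band,
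$$
\underline S\ge\mathcal E_n\Pi_{a,p_0}+P^{-3}\langle\omega\rangle_\delta^{-3},\qquad\frac1{2P}\le\mathcal E_n\le\frac1P.\tag{32}
$$

*Initialization.* Set $\mathcal E_{n_0}=1/P$. Let $S_0$ be twice the right side of the first inequality in (32), and take
$$Z_1=\vartheta(\omega/\omega_0)\sqrt{S_0}\,\mathbf e_0.$$
Then $\|g_1\|\le1$ and $S_0\le C\langle\omega\rangle^{-3}$. For the first label $j$, we also have $[S_0]'_{W_j}\le CS_0/j$.

Up to time $s=j^{12}$ the run is linear. Thus $w_k^+$ and $w_k^-$ are $Z_1$ times scalar functions that are holomorphic and bounded by $C$ on $|\omega|\le1/(4s)$. At zero these functions equal $1$ and $0$, respectively. They differ from those constants by at most $Cs\omega_0$ in $\|\cdot\|_{W_j}$, which is exponentially small in $P$. This proves (I1), the upper bound in (I2), and (32). It also gives $\|g_k\|^2\ge c/P$ for $k\le s$.

*The cost of one probe.* For $\delta\le p\le p_0$,
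$$
\Pi_{a,p}-\Pi_{a,p_0}\le\frac2a\cdot\frac{p_0^2}{(p^2+\omega^2)(p_0^2+\omega^2)}\le32\Delta\langle\omega\rangle_\delta^{-3}.
$$
By (17), each probe therefore subtracts $4q\Delta$ from the coefficient of $\Pi_{a,p_0}$ and adds $2q\Delta\alpha_1\Pi_{b,p}$. Its error is at most $Cq\Delta^2\langle\omega\rangle_\delta^{-3}$.

We keep that coefficient nonnegative, so a round has fewer than $P^{17}$ probes. At any point in the round, the accumulated error is at most $C\Delta\langle\omega\rangle_\delta^{-3}$ for the current $\delta$.

*Phase 1.* Lower $\delta$ to $\Delta^2a_{n+1}$ in $O(P)$ stages. Each stage replaces a value $\delta'$ by some $\delta\in[\delta'/2,\delta']$ and then uses pulses with $\Lambda=8$. For these pulses $\alpha_1\ge1/2$, and
$$
\Pi_{64\delta,8\delta}\ge c\delta\langle\omega\rangle_\delta^{-4}\ge c'\big(\langle\omega\rangle_\delta^{-3}-\langle\omega\rangle_{\delta'}^{-3}\big).
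$$
Hence $\lceil CP^{-3}/(q\Delta)\rceil$ probes turn the term $P^{-3}\langle\omega\rangle_{\delta'}^{-3}$ into $P^{-3}\langle\omega\rangle_\delta^{-3}$.

Condition (I2) holds throughout, because $\langle\omega\rangle_{\delta'}^{-3}\ge\langle\omega\rangle_\delta^{-3}/8$ and $C\Delta\le P^{-3}/16$. The whole phase lowers the coefficient of $\Pi_{a,p_0}$ by at most $CP^{-2}$.

*Phase 2.* Keep $\delta=\Delta^2a_{n+1}$ and use $\Lambda=1/\Delta$. Then $b=a_{n+1}$, $p=\Delta a_{n+1}$ and $\alpha_1\ge1-3\Delta$. Condition (I2) again holds throughout. Continue until the coefficient of $\Pi_{a,p_0}$ is below $4q\Delta$.

The coefficient of $\Pi_{a_{n+1},\Delta a_{n+1}}$ is then at least
$$\mathcal E_{n+1}:=\mathcal E_n/2-CP^{-2}.$$
The coefficient of $\langle\omega\rangle_\delta^{-3}$ is at least $P^{-3}-C\Delta\ge(2P)^{-3}$. Moreover,
$$2^{n+1}\mathcal E_{n+1}\ge1-C\sum_{m\ge n_0}2^{-m}\ge\tfrac12.$$
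The next round has a smaller band, and its value of $\Delta$ is $16$ times smaller. This proves (32) for round $n+1$.

*The gradient at every time.* At the start of each slot, the coefficients of $\Pi_{a,p_0}$ and $\Pi_{a_{n+1},\Delta a_{n+1}}$ sum to at least $\mathcal E_n/3$. Since $\Omega/a$ is large, this gives
$$\int_{-\Omega}^\Omega\omega^2S\,d\omega\ge c/P.$$
By (20), (21), (30) and (31), it follows that $\|AZ_k^+\|\ge cP^{-1/2}-CP^{-10}$ throughout the slot.

By (21), (24), (26) and (28), we have $\|y_k\|\le P^{-10}$. Hence
$$\|AZ_{k+1}^-\|\le\tfrac12\|AZ_k^-\|+2P^{-10}.$$
This quantity is at most $P^{-10}$ when the first slot starts, so it is at most $CP^{-10}$ in every slot. Therefore $\|g_k\|^2\ge c/P$ at every time in round $n$.

#### Step 7: conclusion

Fix $n_0$, large enough also that $1+2\cdot2^{-4n_0}\le G_\infty$. Constants may now depend on $n_0$. Stop the construction with the first slot that ends after time $N$. By Steps 3 and 4, all readings have modulus at most $G_\infty$.

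By (16), every round after the first starts later than $e^{P/4}$. All rounds used therefore have $P\le C\log N$, and
$$\min_{k\le N}\|AZ_k\|^2\ge c/\log N.$$

The vector $Z_1$ does not depend on $N$. Choose a power of two $q_*$ with
$$D^2/2\le2\|Z_1\|^2/q_*\le D^2.$$
If $D\ge C(\log N)^7$, then $q_*\le P^{-13}$ in every round used. Every weight is then an integer multiple of $q_*$. Lemma 3 provides a bilinear game satisfying Assumptions 1 and 2, with $\min_{k\le N}\|V(z_k)\|^2\ge cD^2/\log N$. Undoing the normalization completes the proof. ∎

**Proof of the corollaries.** Both upper bounds follow from Theorem 2. For the lower bound in Corollary 1, apply Theorem 1 with $N=\lfloor\exp(c'\varepsilon^{-2})\rfloor$ and $D$ large enough. For the lower bound in Corollary 2, apply it with $N=\lfloor\exp(c'(D/\eta)^{1/7})\rfloor$ and sum over $k\le N$. In both cases $c'$ is a sufficiently small constant. ∎
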